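# Local Minima of Fractional Bethe Free Energies and Damped Message Passing in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cseke and Heskes showed that the spectral radius $\lambda_{max}(|\boldsymbol R|)$ of the absolute interactions governs whether the fractional Bethe free energy of a Gaussian model is bounded from below. We determine exactly when it has a local minimum. For arbitrary fractional parameters $\boldsymbol\alpha$, this happens if and only if a min–max quantity $\rho_{\boldsymbol\alpha}\le\lambda_{max}(|\boldsymbol R|)$ is less than one. The local minimum is unique when $\boldsymbol\alpha\le\boldsymbol 1$. For every $\alpha>1$, even pairwise normalizable models can have two global minima or exponentially many local ones. We then prove that suitably damped message passing converges, means included, on every positive definite model with $\boldsymbol\alpha\le\boldsymbol 1$ and $\max_i\sum_j\alpha_{ij}R_{ij}^2<2/9$. The constant cannot be raised above $1/4$. In particular, we disprove the hypothesis that enough damping always makes the local minimum a stable fixed point.

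## 1. Introduction

Message passing is a standard way of approximating the marginals of a large Gaussian model. Its fixed points correspond to the stationary points of the Bethe free energy (Yedidia, Freeman, & Weiss, 2000), and the means it computes at a fixed point are exact (Weiss & Freeman, 2001). The fractional free energies of Wiegerinck and Heskes (2003) attach a parameter $\alpha_{ij}>0$ to each edge, with $\alpha=1$ giving the Bethe approximation and $\alpha\to0$ the mean field approximation. In Gaussian models these functions need not have a minimum, and the algorithm need not converge.

Write the precision matrix as $\boldsymbol I+\boldsymbol R$. The main theorem of Cseke and Heskes (2011) says that all fractional free energies are bounded from below when $\lambda_{max}(|\boldsymbol R|)<1$ and unbounded when $\lambda_{max}(|\boldsymbol R|)>1$. The first condition is pairwise normalizability (Malioutov, Johnson, & Willsky, 2006). Cseke and Heskes also proved that stable fixed points are local minima, and that local minima can survive in the unbounded case. What matters for the algorithm is therefore the set of local minima, and about it they left three problems. They asked for the critical $\alpha$ below which a general model has a local minimum. They suggested uniqueness of the global minimum for pairwise normalizable models and any $\alpha$, and of the local minimum for other models and $\alpha=1$. Finally, they hypothesized that for $\alpha=1$ the local minimum is a stable fixed point under sufficient damping.

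For $\alpha=1$ the variances are now well understood. Malioutov et al. (2006) tied their convergence to the spectral radius of the computation trees, and Su and Wu (2014) gave a criterion that can be checked by semidefinite programming. The closest work to ours is that of Watanabe (2026), who studies the variance equations through the universal covering tree and proves that the Bethe free energy has at most one local minimum. He leaves open whether the degenerate fixed point at the threshold is a local minimum, and he explicitly makes no claim for fractional $\alpha$.

Less is known about the means. Malioutov et al. (2006) observed that damping restored their convergence when the variances converged. Su and Wu (2015) characterized this convergence through the eigenvalues of the update matrix at the fixed point. Ruozzi and Tatikonda (2013) proved that suitable reweighting makes the variances converge on every positive definite model, and found empirically that the same is true for the means.

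In this paper we settle the three problems. Theorem 1 sharpens the boundedness theorem to a necessary and sufficient condition for a local minimum, valid for all $\boldsymbol\alpha$ and including the threshold case. Theorem 2 extends Watanabe's uniqueness result to all $\boldsymbol\alpha\le\boldsymbol 1$ and shows that it fails for every $\alpha>1$. Theorem 3 gives an explicit condition on $\boldsymbol R$, and an explicit amount of damping, under which the means converge. Theorem 4 shows that this condition is nearly optimal and refutes the damping hypothesis.

Section 2 sets up the free energies and the algorithm. Section 3 deals with local minima and Section 4 with stability. Section 5 works out two examples, and Section 6 lists what remains open.

## 2. Approximate Marginals in Gaussian Models

We consider a density proportional to $\exp\{\boldsymbol h^T\boldsymbol x-\frac12\boldsymbol x^T\boldsymbol Q\boldsymbol x\}$ on $\mathbb R^n$, $n\ge2$, where $\boldsymbol Q=\boldsymbol I+\boldsymbol R$ is positive definite and $\boldsymbol R$ has zero diagonal. The graph of the model has an edge $i\sim j$ whenever $R_{ij}\neq0$, and we assume that it is connected. The sum $\sum_{i\sim j}$ counts each undirected edge once, and $\partial i$ is the set of neighbors of $i$. We write $\lambda=\lambda_{max}(|\boldsymbol R|)$ and denote by $\boldsymbol u$ a corresponding positive eigenvector.

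Powers of vectors and inequalities between vectors are taken element by element. Thus $\boldsymbol a<\boldsymbol b$ means $a_i<b_i$ for all $i$. The parameters satisfy $\alpha_{ij}=\alpha_{ji}>0$, and a scalar $\alpha$ means that they are all equal.

### 2.1 The Fractional Free Energy

Let $\boldsymbol m$ be the means, $\boldsymbol v>\boldsymbol 0$ the variances and $c_{ij}\in(-1,1)$ the correlations of the approximate marginals. Up to a constant, the fractional Bethe free energy (Cseke & Heskes, 2011, Equation 11) is

$$
F_{\boldsymbol\alpha}=-\boldsymbol h^T\boldsymbol m+\frac12\boldsymbol m^T\boldsymbol Q\boldsymbol m+\frac12\sum_i(v_i-\log v_i)+\sum_{i\sim j}\Big[R_{ij}c_{ij}\sqrt{v_iv_j}-\frac{\log(1-c_{ij}^2)}{2\alpha_{ij}}\Big].
$$

For fixed $\boldsymbol v$ it is strictly convex in the other variables. The minimizer is given by $\boldsymbol m=\boldsymbol Q^{-1}\boldsymbol h$ and

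$$
\frac{c_{ij}}{1-c_{ij}^2}=-\alpha_{ij}R_{ij}\sqrt{v_iv_j}.\tag{1}
$$

From now on $\boldsymbol c=\boldsymbol c(\boldsymbol v)$ denotes this solution. We set

$$
g_{ij}(\boldsymbol v)=\frac{c_{ij}^2}{\alpha_{ij}(1-c_{ij}^2)}=\frac{\sqrt{1+4\alpha_{ij}^2R_{ij}^2v_iv_j}-1}{2\alpha_{ij}},\qquad T_i(\boldsymbol v)=1+\sum_{j\in\partial i}g_{ij}(\boldsymbol v).\tag{2}
$$

The number $g_{ij}$ is the positive root of $g(g+1/\alpha_{ij})=R_{ij}^2v_iv_j$. It increases strictly with $v_iv_j$ and with $\alpha_{ij}$, and

$$
|R_{ij}|\sqrt{v_iv_j}-\frac1{2\alpha_{ij}}\le g_{ij}\le\min\big\{|R_{ij}|\sqrt{v_iv_j},\ \alpha_{ij}R_{ij}^2v_iv_j\big\}.\tag{3}
$$

Substituting the minimizer gives, up to a constant, the constrained free energy

$$
f(\boldsymbol v)=\frac12\sum_i(v_i-\log v_i)-\sum_{i\sim j}\Big[g_{ij}-\frac{\log(1+\alpha_{ij}g_{ij})}{2\alpha_{ij}}\Big].\tag{4}
$$

The minimizer is continuous in $\boldsymbol v$, so the stationary points, local minima and global minima of $F_{\boldsymbol\alpha}$ correspond one-to-one to those of $f$. Local minima are not assumed to be strict.

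For real or complex edge weights $w_{ij}=w_{ji}$ with $|w_{ij}|<1$, let $\boldsymbol H(\boldsymbol w)$ be the $n\times n$ matrix with

$$
H_{ii}(\boldsymbol w)=1+\sum_{j\in\partial i}\frac{w_{ij}^2}{\alpha_{ij}(1-w_{ij}^2)},\qquad H_{ij}(\boldsymbol w)=-\frac{w_{ij}}{\alpha_{ij}(1-w_{ij}^2)}\quad(i\sim j),
$$

and zeros elsewhere. For $\boldsymbol x\in\mathbb C^n$ and $x^\pm_{ij}=|x_i\pm x_j|^2/2$ we have

$$
\bar{\boldsymbol x}^T\boldsymbol H(\boldsymbol w)\boldsymbol x=\|\boldsymbol x\|^2+\sum_{i\sim j}\frac1{\alpha_{ij}}\Big[\frac{w_{ij}}{1-w_{ij}}x^-_{ij}-\frac{w_{ij}}{1+w_{ij}}x^+_{ij}\Big].\tag{5}
$$

The Hessian formula in the next property appears in the work of Cseke and Heskes (2011).

**Property 1.** *For all $\boldsymbol v>\boldsymbol 0$,*

$$
2v_i\frac{\partial f}{\partial v_i}=v_i-T_i(\boldsymbol v),\qquad 2v_iv_j\frac{\partial^2f}{\partial v_i\partial v_j}=H_{ij}(\boldsymbol c^2).
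$$

*At a stationary point, $H_{ij}(\boldsymbol c)=\sqrt{v_iv_j}\,Q_{ij}$ for all $i,j$.*

*Proof:* We drop the edge indices. Differentiating the quadratic equation for $g$ gives

$$
v_i\frac{\partial g}{\partial v_i}=\frac{g(1+\alpha g)}{1+2\alpha g}=\frac{c^2}{\alpha(1-c^4)}.
$$

The bracket in (4) has derivative $(1+2\alpha g)/(2+2\alpha g)$ with respect to $g$. Each edge at $i$ therefore contributes $-g$ to $2v_i\,\partial f/\partial v_i$, which proves the first formula. The second follows by differentiating $\frac12(1-T_i/v_i)$, using $\frac{c^2}{1-c^2}-\frac{c^2}{1-c^4}=\frac{c^4}{1-c^4}$ on the diagonal. The last claim follows from $H_{ii}(\boldsymbol c)=T_i(\boldsymbol v)=v_i$ and (1). □

We will also use the family $f_z(\boldsymbol v)=f(\boldsymbol v)+\frac{z-1}{2}\sum_iv_i$ for $z>0$. It has the same Hessian as $f$, and its stationary points are the solutions of $\boldsymbol T(\boldsymbol v)=z\boldsymbol v$. Up to a constant, $f_z(\boldsymbol v)$ is the constrained free energy of $\boldsymbol R/z$ at the point $z\boldsymbol v$. By (3) we have $2\sum_{i\sim j}g_{ij}\le\lambda\sum_iv_i$, and hence

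$$
f_z(\boldsymbol v)\ge\frac12\sum_i\big((z-\lambda)v_i-\log v_i\big).\tag{6}
$$

### 2.2 The Fractional Message Passing Algorithm

Messages are indexed by directed edges. For a vector $\boldsymbol y$ with such indices, let

$$
(\boldsymbol{\mathcal M}\boldsymbol y)_{ij}=\sum_{k\in\partial j}y_{jk}-\alpha_{ij}y_{ji}.
$$

The matrix $\boldsymbol{\mathcal M}$ is non-negative when $\boldsymbol\alpha\le\boldsymbol 1$. With $d_{ij}(\boldsymbol p)=1-(\boldsymbol{\mathcal M}\boldsymbol p)_{ij}$, the parallel updates with damping parameter $\epsilon\in(0,1]$ are

$$
p_{ij}^{new}=(1-\epsilon)p_{ij}+\epsilon\,\frac{\alpha_{ij}R_{ij}^2}{d_{ij}(\boldsymbol p)},\tag{7}
$$

$$
\xi_{ij}^{new}=(1-\epsilon)\xi_{ij}-\epsilon\,R_{ij}\frac{h_j+(\boldsymbol{\mathcal M}\boldsymbol\xi)_{ij}}{d_{ij}(\boldsymbol p)}.\tag{8}
$$

These are Equations (16) and (15) of Cseke and Heskes (2011) after the shift $p_{ij}=\gamma^i_{ij}-\lambda_{ij}$, $\xi_{ij}=\eta_{ij}-\gamma^i_{ij}h_i$ of their parameters.

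The approximate marginal of node $i$ has precision $1/v_i=1-\sum_jp_{ij}$ and mean $v_i(h_i+\sum_j\xi_{ij})$, so $\boldsymbol p=\boldsymbol 0$ gives the mean field variances. The precision matrix of the pair $(i,j)$ has diagonal $(d_{ji},d_{ij})$ and off-diagonal element $\alpha_{ij}R_{ij}$. We call a fixed point *proper* if all these matrices are positive definite. At a fixed point we have $d_{ji}-\alpha_{ij}^2R_{ij}^2/d_{ij}=1-\sum_kp_{ik}$. A fixed point is therefore proper exactly when $\boldsymbol d>\boldsymbol 0$ and $\sum_jp_{ij}<1$ for all $i$.

**Property 2.** *The relations $1/v_i=1-\sum_jp_{ij}$ and $p_{ij}=g_{ij}(\boldsymbol v)/v_i$ define a bijection between the proper fixed points of (7) and the stationary points of $f$. Each such fixed point extends to a fixed point of (7)–(8) with exact means.*

*Proof:* A proper fixed point satisfies $p_{ij}(1/v_j+\alpha_{ij}p_{ji})=\alpha_{ij}R_{ij}^2$. Comparing with the equation for $ji$ gives $v_ip_{ij}=v_jp_{ji}$. This positive number solves the quadratic equation for $g_{ij}$, and the definition of $v_i$ then reads $v_i=T_i(\boldsymbol v)$. These steps are reversible.

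For $\boldsymbol m=\boldsymbol Q^{-1}\boldsymbol h$, put $\xi_{ij}=-R_{ij}m_j-p_{ij}m_i$. Then $h_j+\sum_k\xi_{jk}=m_j/v_j$ and $h_j+(\boldsymbol{\mathcal M}\boldsymbol\xi)_{ij}=d_{ij}m_j+\alpha_{ij}R_{ij}m_i$, so $\boldsymbol\xi$ is fixed by (8). □

## 3. Local Minima of the Gaussian Bethe Free Energy

The function $f$ depends only on $|\boldsymbol R|$ and $\boldsymbol\alpha$. The arguments about $f$ in this section do not use the positive definiteness of $\boldsymbol Q$, so they apply to every $f_z$ as well. The Hessian of $f$ has negative entries on the edges. The standard facts we need about such matrices are collected in Lemma A1 of the Appendix.

### 3.1 Existence

**Lemma 1.**

*(1) If $\boldsymbol T(\boldsymbol b)\le\boldsymbol b$ for some $\boldsymbol b>\boldsymbol 0$, then the iterates of $\boldsymbol T$ started at $\boldsymbol 1$ increase to a stationary point $\boldsymbol v^*$, and $\boldsymbol v^*\le\boldsymbol b$ for every such $\boldsymbol b$. In particular, $\boldsymbol v^*$ is the least stationary point.*

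*(2) If $\boldsymbol 0<\boldsymbol a<\boldsymbol b$, $\boldsymbol T(\boldsymbol a)>\boldsymbol a$ and $\boldsymbol T(\boldsymbol b)<\boldsymbol b$, then $f$ has a local minimum $\boldsymbol v$ with $\boldsymbol a<\boldsymbol v<\boldsymbol b$.*

*Proof:* The first statement holds because $\boldsymbol T$ is continuous and monotone, $\boldsymbol T(\boldsymbol 1)>\boldsymbol 1$, and $\boldsymbol b\ge\boldsymbol T(\boldsymbol b)>\boldsymbol 1$. For the second, let $\boldsymbol v$ minimize $f$ over the box $[\boldsymbol a,\boldsymbol b]$. If $v_i=b_i$, then $T_i(\boldsymbol v)\le T_i(\boldsymbol b)<v_i$. Thus $\partial f/\partial v_i>0$, which contradicts minimality. The case $v_i=a_i$ is excluded in the same way. □

The next lemma is what allows us to decide the threshold case.

**Lemma 2.** *A stationary point of $f$ with a positive semidefinite Hessian is isolated among the stationary points.*

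*Proof:* Let $Z$ be the set of non-isolated stationary points with a positive semidefinite Hessian. It is a closed subset of $[1,\infty)^n$. Suppose that it is non-empty, and choose $\bar{\boldsymbol v}\in Z$ with the smallest sum of coordinates.

The Hessian at $\bar{\boldsymbol v}$ is singular, since otherwise $\bar{\boldsymbol v}$ would be isolated. By Lemma A1 it has a null vector $\boldsymbol x>\boldsymbol 0$, and deleting its first row and column leaves a positive definite matrix. By the analytic implicit function theorem, the solutions of $\partial f/\partial v_i=0$, $i\ge2$, near $\bar{\boldsymbol v}$ form an analytic curve $\boldsymbol v(s)$ with $v_1(s)=\bar v_1+s$ and $\boldsymbol v'(0)=\boldsymbol x/x_1>\boldsymbol 0$.

Along this curve $\partial f/\partial v_1$ is analytic and its zeros accumulate at $s=0$, so it vanishes identically. Hence all $\boldsymbol v(s)$ are stationary, and $\nabla^2f(\boldsymbol v(s))\,\boldsymbol v'(s)=\boldsymbol 0$. For small $|s|$ we have $\boldsymbol v'(s)>\boldsymbol 0$, so these Hessians are positive semidefinite by Lemma A1, and $\boldsymbol v(s)\in Z$. Taking $s<0$ contradicts the choice of $\bar{\boldsymbol v}$. □

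The quantity that takes over the role of $\lambda_{max}(|\boldsymbol R|)$ is

$$
\rho_{\boldsymbol\alpha}=\inf_{\boldsymbol v>\boldsymbol 0}\max_i\frac{T_i(\boldsymbol v)}{v_i}=\inf_{\boldsymbol v>\boldsymbol 0}\max_i\frac1{v_i}\Big(1+\sum_{j\in\partial i}\frac{\sqrt{1+4\alpha_{ij}^2R_{ij}^2v_iv_j}-1}{2\alpha_{ij}}\Big).\tag{9}
$$

Replacing $\boldsymbol R$ by $\boldsymbol R/z$ divides $\rho_{\boldsymbol\alpha}$ by $z$. For $\alpha=1$, (9) is the formula of Garza-Vargas and Kulkarni (2023) for the spectral radius of the weighted universal covering tree. We do not use this interpretation.

**Theorem 1.** *For every connected Gaussian model and every $\boldsymbol\alpha>\boldsymbol 0$, the fractional Bethe free energy has a local minimum if and only if $\rho_{\boldsymbol\alpha}<1$. More precisely,*

*(1) if $\rho_{\boldsymbol\alpha}<1$, then it has a local minimum, and all its local minima are strict,*

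*(2) if $\rho_{\boldsymbol\alpha}>1$, then it has no stationary point,*

*(3) if $\rho_{\boldsymbol\alpha}=1$, then it has no local minimum.*

*Proof:* Every local minimum is strict. Indeed, a nearby point with the same value would also be a local minimum, hence stationary, and Lemma 2 excludes this.

*Statement (1):* By (9) there is a $\boldsymbol b$ with $\boldsymbol T(\boldsymbol b)<\boldsymbol b$. Apply Lemma 1(2) with $\boldsymbol a=\boldsymbol 1$.

*Statement (2):* A stationary point satisfies $\boldsymbol T(\boldsymbol v)=\boldsymbol v$, which gives $\rho_{\boldsymbol\alpha}\le1$.

*Statement (3):* Suppose that $\boldsymbol v$ is a local minimum. There is a small closed ball around $\boldsymbol v$ on whose boundary $f>f(\boldsymbol v)$. For $z<1$ close to $1$, the minimum of $f_z$ over this ball is attained at an interior point $\boldsymbol b$. Then $\boldsymbol T(\boldsymbol b)=z\boldsymbol b$, so $\rho_{\boldsymbol\alpha}\le z<1$. □

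To compare the two thresholds, we define

$$
\tau=\max_i\sum_{j\in\partial i}\alpha_{ij}R_{ij}^2.\tag{10}
$$

**Property 3.** *The number $\rho_{\boldsymbol\alpha}$ is non-decreasing in $\boldsymbol\alpha$ and satisfies $\rho_{\boldsymbol\alpha}\le\min\{\lambda,2\sqrt\tau\}$. If $\sum_{j\in\partial i}1/\alpha_{ij}\le2$ for all $i$, then $\rho_{\boldsymbol\alpha}=\lambda$.*

*Proof:* Monotonicity is inherited from $g_{ij}$. The upper bounds follow from (3) by taking $\boldsymbol v=N\boldsymbol u^2$ with $N\to\infty$, and $\boldsymbol v=\tau^{-1/2}\boldsymbol 1$. Under the last assumption, (3) gives $T_i(\boldsymbol v)/v_i\ge(|\boldsymbol R|\sqrt{\boldsymbol v})_i/\sqrt{v_i}$. The maximum over $i$ of the right hand side is at least $\lambda$, by the Collatz–Wielandt formula. □

For $\boldsymbol\alpha\le\boldsymbol 1$, the number $\rho_{\boldsymbol\alpha}$ is the value of a second-order cone program and satisfies $\rho_{\boldsymbol\alpha}\ge\sqrt\tau$ (Property A1 in the Appendix).

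We can now give the critical parameter. For equal $\alpha_{ij}=\alpha$, let $\alpha_i(\boldsymbol v)\in[0,\infty]$ be the supremum of those $\alpha>0$ for which $T_i(\boldsymbol v)<v_i$, or zero if there are none. Since $T_i$ is continuous and strictly increasing in $\alpha$, Theorem 1 shows that a local minimum exists exactly when

$$
\alpha<\alpha_c(|\boldsymbol R|)=\sup_{\boldsymbol v>\boldsymbol 0}\min_i\alpha_i(\boldsymbol v).\tag{11}
$$

By Property 3, $\alpha_c=\infty$ if $\lambda<1$, and otherwise $\alpha_c$ is at most half the maximum degree. With $\sigma^2=\max_i\sum_jR_{ij}^2$, the bounds in terms of $\tau$ give $\alpha_c\ge1/(4\sigma^2)$, and also $\alpha_c\le1/\sigma^2$ when $\sigma\ge1$.

### 3.2 Uniqueness

The assumption $\boldsymbol\alpha\le\boldsymbol 1$ enters through the following lemma. Given $\boldsymbol w$ and $\boldsymbol x$, define

$$
y_{ij}=\frac{w_{ij}(x_j-w_{ij}x_i)}{\alpha_{ij}(1-w_{ij}^2)},\qquad\text{so that}\qquad(\boldsymbol H(\boldsymbol w)\boldsymbol x)_i=x_i-\sum_{j\in\partial i}y_{ij}.\tag{12}
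$$

**Lemma 3.** *Let $\boldsymbol\alpha\le\boldsymbol 1$, $\boldsymbol 0<\boldsymbol w<\boldsymbol 1$, $\boldsymbol x>\boldsymbol 0$ and $\boldsymbol H(\boldsymbol w)\boldsymbol x\ge\boldsymbol 0$. Then $\boldsymbol y\ge\boldsymbol 0$.*

*Proof:* Suppose not. Among the directed edges with $x_j<w_{ij}x_i$, choose one with the smallest $x_j$. Then $y_{jk}\ge0$ for all $k\in\partial j$, because $y_{jk}<0$ would give such an edge with $x_k<x_j$. Row $j$ of (12) and $\alpha_{ij}\le1$ yield

$$
x_j\ge y_{ji}\ge\frac{w_{ij}(x_i-w_{ij}x_j)}{1-w_{ij}^2}.
$$

This rearranges to $x_j\ge w_{ij}x_i$, a contradiction. □

**Lemma 4.** *Let $\boldsymbol\alpha\le\boldsymbol 1$ and $\boldsymbol 0<\boldsymbol a<\boldsymbol b$. If the Hessian of $f$ is positive semidefinite at $\boldsymbol b$, then it is positive definite at $\boldsymbol a$.*

*Proof:* For $t\in[0,1]$, let $\boldsymbol w(t)=\boldsymbol c(\boldsymbol a+t(\boldsymbol b-\boldsymbol a))^2$. By (1), $\boldsymbol w'(t)>\boldsymbol 0$. The smallest eigenvalue $\nu(t)$ of $\boldsymbol H(\boldsymbol w(t))$ is simple, hence differentiable. If $\boldsymbol x>\boldsymbol 0$ is its unit eigenvector, then

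$$
\nu'(t)=-\sum_{i\sim j}\frac{2w'_{ij}\,(x_j-w_{ij}x_i)(x_i-w_{ij}x_j)}{\alpha_{ij}(1-w_{ij}^2)^2}.
$$

Suppose that $\nu(t)=0$. By Lemma 3, all summands are non-negative. Let $x_i$ be a largest coordinate of $\boldsymbol x$. Since $x_i=\sum_jy_{ij}$, some neighbor $j$ has $x_j>w_{ij}x_i$. Also $x_i>w_{ij}x_j$, so this summand is positive. Thus $\nu'<0$ at every zero of $\nu$. Consequently $\nu(0)\le0$ would imply $\nu<0$ on $(0,1]$, whereas $\nu(1)\ge0$. □

**Theorem 2.**

*(1) If $\boldsymbol\alpha\le\boldsymbol 1$ and $\rho_{\boldsymbol\alpha}<1$, then $\boldsymbol v^*$ is the only local minimum of $f$. The Hessian is positive definite at $\boldsymbol v^*$ and has a negative eigenvalue at every other stationary point. If $\lambda<1$, then $\boldsymbol v^*$ is the unique global minimum.*

*(2) For every $\alpha>1$ there is an $n_0$ such that, for every $m\ge1$, some connected pairwise normalizable model with $mn_0$ variables has at least $2^m$ local minima.*

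*(3) For every $\alpha>1$, some connected pairwise normalizable model has at least two global minima.*

*Proof: Statement (1):* Let $\boldsymbol v\neq\boldsymbol v^*$ be stationary, so that $\boldsymbol v\ge\boldsymbol v^*$. If $v_i=v_i^*$, then $T_i(\boldsymbol v)=T_i(\boldsymbol v^*)$ forces $v_j=v_j^*$ for all $j\in\partial i$. By connectivity we therefore have $\boldsymbol v>\boldsymbol v^*$. If the Hessian at $\boldsymbol v$ were positive semidefinite, Lemma 4 would make $f$ strictly convex on the segment from $\boldsymbol v^*$ to $\boldsymbol v$. This is impossible, since both ends are stationary. Hence the local minimum provided by Theorem 1 is $\boldsymbol v^*$, and there is no other.

Now choose $z\in(\rho_{\boldsymbol\alpha},1)$. By Theorem 1 applied to $\boldsymbol R/z$, the function $f_z$ has a local minimum $\boldsymbol b$. We have $\boldsymbol T(\boldsymbol b)=z\boldsymbol b<\boldsymbol b$, so Lemma 1 gives $\boldsymbol v^*=\boldsymbol T(\boldsymbol v^*)\le\boldsymbol T(\boldsymbol b)<\boldsymbol b$. By Lemma 4, the Hessian at $\boldsymbol v^*$ is positive definite. If $\lambda<1$, then (6) shows that the global minimum is attained, necessarily at $\boldsymbol v^*$.

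*Statement (2):* Since $\alpha>1$, we can fix $A$ with $\frac12<A<1-\frac1{2\alpha}$. Fix an integer $K\ge32\alpha$ and put $k=K/(2\alpha)\ge16$. Take a complete graph on $K+1$ *core* nodes with weights $A/K$. Attach $L$ leaves to each core node by edges of weight $(2\alpha L)^{-1/2}$. The Perron eigenvalue satisfies $\lambda^2=A\lambda+1/(2\alpha)$, so $\lambda<1$ for every $L$.

Write $(t,s)$ for the vector that equals $t$ on the core and $s$ on the leaves. At this vector,

$$
T_{\rm leaf}=1+\ell,\qquad T_{\rm core}=1+\sqrt{k^2+A^2t^2}-k+L\ell,\qquad\ell\Big(\ell+\frac1\alpha\Big)=\frac{ts}{2\alpha L},\tag{13}
$$

where $\ell>0$ is the value of $g$ on a leaf edge. For fixed $t$ and $s$ we have $\ell\to0$ and $L\ell\to ts/2$ as $L\to\infty$. Let $t_0=k/(A-\frac12)>4$ and

$$
\boldsymbol a=(1,1),\qquad\boldsymbol b=(4,\tfrac98),\qquad\boldsymbol a'=(t_0,1).
$$

At $\boldsymbol b$, the limit of $T_{\rm core}$ is at most $1+8A^2/k+\frac94<4$, and the limit of $T_{\rm leaf}$ is $1$. At $\boldsymbol a'$, the limit of $T_{\rm core}$ exceeds $At_0-k+t_0/2=t_0$, and $T_{\rm leaf}>1$ always holds. We can therefore fix $L$ so large that

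$$
\boldsymbol T(\boldsymbol b)<\boldsymbol b,\qquad\boldsymbol T(\boldsymbol a')>\boldsymbol a',\qquad K/2+L<\alpha(1+L).
$$

The last inequality will be used for statement (3). Clearly $\boldsymbol T(\boldsymbol a)>\boldsymbol a$. By (3) and $\lambda<1$, the vector $\boldsymbol b'=N\boldsymbol u^2$ satisfies $\boldsymbol T(\boldsymbol b')<\boldsymbol b'$ and $\boldsymbol b'>\boldsymbol a'$ for large $N$. Hence Lemma 1(2) applies to the two disjoint boxes $[\boldsymbol a,\boldsymbol b]$ and $[\boldsymbol a',\boldsymbol b']$.

Let $n_0=(K+1)(L+1)$. Join $m$ copies of this model in a chain by edges of weight $\delta>0$. (Weak bridges are also used by Watanabe, 2026, to produce additional stationary points at $\alpha=1$.) Choosing one of the two boxes in each copy gives $2^m$ disjoint boxes. For small $\delta$, the strict inequalities at their corners persist, and so does $\lambda<1$. Each box then contains a local minimum.

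*Statement (3):* We use a single copy of the model. Iterating $\boldsymbol T$ from $\boldsymbol a$ and from $\boldsymbol a'$ gives increasing sequences bounded by $\boldsymbol b$ and $\boldsymbol b'$. Their limits are stationary points $(t_1,s_1)$ and $(t_2,s_2)$ of $f_1=f$, with $t_1\le4<t_2$.

For a given $t$, there is at most one $z$ for which $f_z$ has a stationary point of the form $(t,s)$. Indeed, by (13) such a point satisfies

$$
zt=1+\sqrt{k^2+A^2t^2}-k+L\ell,\qquad z\,\frac{\ell(\ell+1/\alpha)}{1+\ell}=\frac{t}{2\alpha L}.
$$

The first equation makes $z$ strictly increasing in $\ell$, and the second makes it strictly decreasing.

By (6), $f_z$ attains its minimum for every $z>\lambda$. Suppose that the minimizer $\boldsymbol v(z)$ is always unique. Then it is continuous in $z$, because by (6) it stays in a compact set as $z$ varies in a compact subset of $(\lambda,\infty)$. It is also invariant under the automorphisms of the graph, so $\boldsymbol v(z)=(t(z),s(z))$. Summing the equations $zv_i=T_i(\boldsymbol v)$ gives $\sum_iv_i\le n_0/(z-\lambda)$. Thus $t(z)\to0$ as $z\to\infty$.

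On the other hand, the graph has $(K+1)(K/2+L)$ edges, and (3) and (4) give

$$
f_\lambda(N\boldsymbol u^2)=\frac{K+1}{2}\Big(\frac{K/2+L}{\alpha}-(1+L)\Big)\log N+O(1),
$$

which tends to $-\infty$ as $N\to\infty$. Hence $\min f_z\to-\infty$ as $z\downarrow\lambda$, and by (6) the minimizer $\boldsymbol v(z)$ is unbounded. Since $\lambda s\le zs\le1+\sqrt{ts/(2\alpha L)}$, the coordinate $t(z)$ is unbounded too.

It follows that $t(z)$ takes every positive value. But it can take the values $t_1$ and $t_2$ only at $z=1$, which is a contradiction. So $f_z$ has two global minima for some $z>\lambda$, and $\boldsymbol R/z$ is the required model. □

## 4. Damped Message Passing in Gaussian Models

We now ask whether the algorithm can reach the local minimum. We first locate the eigenvalues of the linearized updates. We then turn this into a condition on $\boldsymbol R$, and finally show how little room for improvement that condition leaves.

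### 4.1 Stability of the Fixed Points

At the fixed point belonging to a stationary point $\boldsymbol v$, Property 2 gives $1/d_{ij}=v_j(1-c_{ij}^2)$. By (1),

$$
-\frac{R_{ij}}{d_{ij}}=\frac{c_{ij}}{\alpha_{ij}}\sqrt{\frac{v_j}{v_i}},\qquad\frac{\alpha_{ij}R_{ij}^2}{d_{ij}^2}=\frac{c_{ij}^2}{\alpha_{ij}}\,\frac{v_j}{v_i}.
$$

Let $\boldsymbol B(\boldsymbol w)=\mathrm{diag}(w_{ij}/\alpha_{ij})\,\boldsymbol{\mathcal M}$. In the coordinates $v_ip_{ij}$ and $\sqrt{v_i}\,\xi_{ij}$, the Jacobian of (7)–(8) is block triangular with diagonal blocks

$$
(1-\epsilon)\boldsymbol I+\epsilon\boldsymbol B(\boldsymbol c^2)\qquad\text{and}\qquad(1-\epsilon)\boldsymbol I+\epsilon\boldsymbol B(\boldsymbol c).\tag{14}
$$

We call $\boldsymbol v$ *$\epsilon$-stable* if both blocks have spectral radius less than one, and *$\epsilon$-unstable* if one of them has spectral radius greater than one. If $\boldsymbol B(\boldsymbol c)$ or $\boldsymbol B(\boldsymbol c^2)$ has an eigenvalue with real part greater than one, then $\boldsymbol v$ is $\epsilon$-unstable for every $\epsilon\in(0,1]$.

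The next lemma is the part of the determinant formula of Watanabe and Fukumizu (2009) that we need, here with edge-dependent $\alpha_{ij}$.

**Lemma 5.** *Let $|w_{ij}|<1$ and $|\mu|\ge1$. Then $\mu$ is an eigenvalue of $\boldsymbol B(\boldsymbol w)$ if and only if $\boldsymbol H(\boldsymbol w/\mu)$ is singular.*

*Proof:* Since $\boldsymbol B(\boldsymbol w)/\mu=\boldsymbol B(\boldsymbol w/\mu)$, we may assume $\mu=1$. With $x_i=\sum_jy_{ij}$, the equation $\boldsymbol B(\boldsymbol w)\boldsymbol y=\boldsymbol y$ reads $y_{ij}+w_{ij}y_{ji}=w_{ij}x_j/\alpha_{ij}$. Solving the two equations of each edge gives the expression for $y_{ij}$ in (12). For $\boldsymbol y$ of this form, $x_i=\sum_jy_{ij}$ is equivalent to $\boldsymbol H(\boldsymbol w)\boldsymbol x=\boldsymbol 0$. This is a linear bijection between the two solution spaces. □

We locate the complex eigenvalues by evaluating a quadratic form at a null vector, a device used by Kotani and Sunada (2000) for unweighted graphs. Define

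$$
S(\boldsymbol w)=\max_i\sum_{j\in\partial i}\frac{w_{ij}^2}{\alpha_{ij}(1-|w_{ij}|)^2}.
$$

**Lemma 6.** *Let $w_{ij}\in(-1,1)$, let $\boldsymbol H(\boldsymbol w)$ be positive definite, and let $S(\boldsymbol w)<1$. If $\epsilon\in(0,1]$ and $\epsilon<2(1-S(\boldsymbol w))/\lambda_{max}(\boldsymbol H(\boldsymbol w))$, then $(1-\epsilon)\boldsymbol I+\epsilon\boldsymbol B(\boldsymbol w)$ has spectral radius less than one.*

*Proof:* Let $\mu$ be an eigenvalue of $\boldsymbol B(\boldsymbol w)$. If $|\mu|<1$, then $|1-\epsilon+\epsilon\mu|<1$. Otherwise, Lemma 5 gives a unit vector $\boldsymbol x$ with $\boldsymbol H(\boldsymbol w/\mu)\boldsymbol x=\boldsymbol 0$, and in particular $\mu\neq1$. Subtracting $\mu\,\bar{\boldsymbol x}^T\boldsymbol H(\boldsymbol w/\mu)\boldsymbol x=0$ from (5), and using

$$
\frac{w}{1-w}-\frac{\mu w}{\mu-w}=\frac{(\mu-1)w^2}{(1-w)(\mu-w)}
$$

for $w=\pm w_{ij}$, we obtain

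$$
\frac{\bar{\boldsymbol x}^T\boldsymbol H(\boldsymbol w)\boldsymbol x}{1-\mu}=1-\sum_{i\sim j}\frac{w_{ij}^2}{\alpha_{ij}}\Big[\frac{x^-_{ij}}{(1-w_{ij})(\mu-w_{ij})}+\frac{x^+_{ij}}{(1+w_{ij})(\mu+w_{ij})}\Big].
$$

Both denominators in the bracket have modulus at least $(1-|w_{ij}|)^2$, and $x^-_{ij}+x^+_{ij}=|x_i|^2+|x_j|^2$. The sum therefore has modulus at most $S(\boldsymbol w)$. Taking real parts gives

$$
\mathrm{Re}\,\frac1{1-\mu}\ge\frac{1-S(\boldsymbol w)}{\lambda_{max}(\boldsymbol H(\boldsymbol w))}>\frac\epsilon2.
$$

Hence $|1-\epsilon+\epsilon\mu|^2=1-\epsilon|1-\mu|^2\big(2\,\mathrm{Re}\,\frac1{1-\mu}-\epsilon\big)<1$. □

### 4.2 From Local Minima to Stable Fixed Points

For $\boldsymbol\alpha\le\boldsymbol 1$, the variance updates find the local minimum whenever it exists. The monotonicity argument is the one used by Ruozzi and Tatikonda (2013) and Su and Wu (2014). We write $\boldsymbol p^*$ for the fixed point belonging to $\boldsymbol v^*$.

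**Property 4.** *Let $\boldsymbol\alpha\le\boldsymbol 1$, $\rho_{\boldsymbol\alpha}<1$ and $\epsilon\in(0,1]$. Then (7) converges to $\boldsymbol p^*$ from every initial value $\boldsymbol p\le\boldsymbol p^*$, in particular from $\boldsymbol p=\boldsymbol 0$. If $\boldsymbol v^*$ is $\epsilon$-stable, then (8) converges as well, from every initial $\boldsymbol\xi$, and the limiting means are exact. Every other stationary point is $\epsilon$-unstable.*

*Proof:* Since $\boldsymbol{\mathcal M}$ is non-negative, we have $\boldsymbol d>\boldsymbol 0$ on $\{\boldsymbol p\le\boldsymbol p^*\}$, and (7) is a monotone map of this set into itself. The iterates started at $\min(\boldsymbol p,\boldsymbol 0)$ increase to a fixed point below $\boldsymbol p^*$. This fixed point is proper and its variances are at most $\boldsymbol v^*$, so it equals $\boldsymbol p^*$. The iterates started at $\boldsymbol p$ lie between these iterates and $\boldsymbol p^*$.

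Now (8) is an affine recursion with convergent coefficients. If $\boldsymbol v^*$ is $\epsilon$-stable, the limiting map is a contraction in a suitable norm. The recursion then converges to its unique fixed point, which is the one in Property 2.

At any other stationary point, $\boldsymbol H(\boldsymbol c^2)$ has a negative eigenvalue by Theorem 2, while $\boldsymbol H(\boldsymbol c^2/\mu)\to\boldsymbol I$ as $\mu\to\infty$. By continuity and Lemma 5, $\boldsymbol B(\boldsymbol c^2)$ has a real eigenvalue $\mu>1$. □

Let $\bar\alpha=\max_{i\sim j}\alpha_{ij}$ and

$$
\kappa=\frac14-\frac{\bar\alpha}{4(1+2\sqrt{\bar\alpha})^2}.
$$

As $\bar\alpha$ grows from $0$ to $\infty$, $\kappa$ decreases from $1/4$ to $3/16$. It equals $2/9$ at $\bar\alpha=1$.

**Theorem 3.** *Let $\boldsymbol Q$ be positive definite, let $\tau$ in (10) satisfy $\tau<\kappa$, and let $\epsilon\in(0,1]$ satisfy*

$$
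\epsilon<\frac{\kappa-\tau}{\kappa+\tau}\cdot\frac{2}{\lambda_{max}(\boldsymbol Q)}.
$$

*Then $\boldsymbol v^*$ exists and is an $\epsilon$-stable local minimum. If $\boldsymbol\alpha\le\boldsymbol 1$, then message passing converges, with exact means, from every $\boldsymbol p\le\boldsymbol p^*$ and every $\boldsymbol\xi$.*

*Proof:* Put $\theta_0=(1+\sqrt{\bar\alpha})/(1+2\sqrt{\bar\alpha})$, $q=\theta_0/2$ and $t=1/(1-q)$. Then $\kappa=q(1-q)$ and $\kappa t=q$. By (3), $T_i(t\boldsymbol 1)\le1+\tau t^2<1+qt=t$. Hence $\rho_{\boldsymbol\alpha}<1$ and $\boldsymbol v^*\le t\boldsymbol 1$.

We first show that $S=S(\boldsymbol c(\boldsymbol v^*))$ is at most $\tau/\kappa$. For each edge let

$$
s_{ij}=\frac{|c_{ij}|}{1-|c_{ij}|},\qquad\theta_{ij}=\frac1{1+|c_{ij}|}=\frac{1+s_{ij}}{1+2s_{ij}}.
$$

By (1) and (2), $\alpha_{ij}R_{ij}^2v_i^*v_j^*=s_{ij}^2\theta_{ij}^2/\alpha_{ij}$ and $g_{ij}=s_{ij}^2(2\theta_{ij}-1)/\alpha_{ij}$. Using $v_j^*\le t$, $v_i^*=1+\sum_jg_{ij}$ and $\tau t<q$, we get

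$$
\sum_{j\in\partial i}\frac{s_{ij}^2\theta_{ij}^2}{\alpha_{ij}}\le\tau t\,v_i^*\le\tau t+q\sum_{j\in\partial i}g_{ij}.
$$

This rearranges to

$$
\sum_{j\in\partial i}\frac{s_{ij}^2}{\alpha_{ij}}\big[q+\theta_{ij}(\theta_{ij}-\theta_0)\big]\le\tau t=\frac{q\tau}{\kappa}<q.\tag{15}
$$

The expression

$$
s^2\big[q+\theta(\theta-\theta_0)\big]=\frac{c^2}{1-c^2}\Big(\frac1{1-c^2}-q\Big)
$$

is positive and increasing in $s>0$, and it equals $\bar\alpha q$ at $s=\sqrt{\bar\alpha}$. An edge with $s_{ij}\ge\sqrt{\bar\alpha}$ would therefore violate (15) by itself. So $\theta_{ij}>\theta_0$ on every edge, every bracket in (15) is at least $q$, and $S\le\tau/\kappa$.

Next we apply Lemma 6 to both blocks in (14). Since $g_{ij}\le s_{ij}^2/\alpha_{ij}$, we have $v_i^*\le1+S$. By Property 1, $\boldsymbol H(\boldsymbol c)$ is then positive definite, with largest eigenvalue at most $(1+S)\lambda_{max}(\boldsymbol Q)$. By (5), the eigenvalues of $\boldsymbol H(\boldsymbol c^2)$ lie in $[1-S,1+S]$, so $\boldsymbol v^*$ is a local minimum. Finally, $S(\boldsymbol c^2)\le S$, $\lambda_{max}(\boldsymbol Q)\ge1$ and $\frac{1-S}{1+S}\ge\frac{\kappa-\tau}{\kappa+\tau}$. The assumptions of Lemma 6 thus hold for $\boldsymbol w=\boldsymbol c$ and for $\boldsymbol w=\boldsymbol c^2$, and $\boldsymbol v^*$ is $\epsilon$-stable. The last claim follows from Property 4. □

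### 4.3 The Choice of the Damping and Fractional Parameters

For $\alpha=1$, Theorem 3 says that standard message passing with enough damping converges on every positive definite model with $\sigma^2=\max_i\sum_jR_{ij}^2<2/9$. This covers models that are arbitrarily far from pairwise normalizable. For instance, $R_{ij}=(5(n-1))^{-1/2}$ for all $i\ne j$ gives $\sigma^2=1/5$ and $\lambda=\sqrt{(n-1)/5}$.

For an arbitrary positive definite model, Theorem 3 guarantees convergence from $\boldsymbol p=\boldsymbol 0$ as soon as

$$
\alpha\le\min\Big\{1,\frac1{9\sigma^2}\Big\}\qquad\text{and}\qquad\epsilon<\frac{2}{3\lambda_{max}(\boldsymbol Q)}.
$$

For the damped parallel schedule, this proves the empirical observation of Ruozzi and Tatikonda (2013), whose reweighting parameters are $1/\alpha_{ij}$. Damping alone, however, is not sufficient.

**Theorem 4.** *For every $\alpha>0$ and $\delta>0$ there is a connected positive definite model with $\tau<\frac14+\delta$ in which $\boldsymbol v^*$ is a local minimum with a positive definite Hessian, but is $\epsilon$-unstable for every $\epsilon\in(0,1]$. If $\alpha\le1$, then every proper fixed point of this model is $\epsilon$-unstable for every $\epsilon\in(0,1]$.*

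*Proof:* Fix an integer $k>1/(4\alpha)$, and put $K=k/\alpha$ and $a_0=1/(1+\sqrt K)$. For $a\in(a_0,1)$ we have $Ka^2>(1-a)^2$, so we can choose $\Lambda$ with

$$
2+(K-1)a<\Lambda<1+\frac{Ka}{1-a}.\tag{16}
$$

Let $N$ be a large multiple of $k+1$, and set

$$
b=\frac{\alpha\Lambda}{N},\qquad v=1+\frac{Ka^2}{1-a^2}+\frac{\Lambda b}{1-b^2},\qquad r=\frac{a}{\alpha(1-a^2)v},\qquad r'=\frac{b}{\alpha(1-b^2)v}.
$$

Split $N+k+1$ variables into blocks of size $k+1$. Put $R_{ij}=r$ for distinct variables in the same block, and $R_{ij}=-r'$ for variables in different blocks. By (1) and (2), $v\boldsymbol 1$ is a stationary point with correlations $-a$ within blocks and $b$ between blocks.

Letting first $N\to\infty$ and then $a\downarrow a_0$, we find

$$
r\to\frac{a_0}{\alpha(1+(K-1)a_0^2)}=\frac1{2\sqrt{\alpha k}}<1,\qquad\tau=\alpha(kr^2+Nr'^2)\to\frac14.
$$

Also $Ka_0^2<1$. In view of (16), we can therefore fix $a$, $\Lambda$ and $N$ such that

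$$
r<1,\qquad\tau<\frac14+\delta,\qquad\frac{Ka^2}{1+a^2}+\frac{\Lambda b}{1+b^2}<1,\qquad\Lambda-b-(K-1)a>2.\tag{17}
$$

The eigenvalues of $\boldsymbol Q$ are $1-r$, $1+kr+(k+1)r'$ and

$$
1+kr-Nr'=\frac1v\Big(1+\frac{Ka}{1-a}-\frac{\Lambda}{1+b}\Big).
$$

They are positive by (16) and (17), so the model is valid.

The vector $\boldsymbol 1$ is an eigenvector of $\boldsymbol H(\boldsymbol c^2)$ with eigenvalue $1-\frac{Ka^2}{1+a^2}-\frac{\Lambda b}{1+b^2}>0$. By Lemma A1, the Hessian at $v\boldsymbol 1$ is positive definite. By Property 1, the convex function $t\mapsto T_i(t\boldsymbol 1)-t$ then has a negative derivative at its zero $t=v$, so it has no smaller zero. The iterates of $\boldsymbol T$ started at $\boldsymbol 1$ are multiples of $\boldsymbol 1$, and hence $\boldsymbol v^*=v\boldsymbol 1$.

Consider the message vectors that take one value on all directed edges within blocks and another value on all directed edges between blocks. They form an invariant plane of $\boldsymbol B(\boldsymbol c)$, on which it acts as

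$$
\frac1\alpha\begin{bmatrix}-a(k-\alpha)&-aN\\ bk&b(N-\alpha)\end{bmatrix}.\tag{18}
$$

The trace of this matrix is $\Lambda-b-(K-1)a>2$. Thus $\boldsymbol B(\boldsymbol c)$ has an eigenvalue with real part greater than one, and $\boldsymbol v^*$ is $\epsilon$-unstable for every $\epsilon$. The last claim follows from Property 4. □

## 5. Examples

**A model on which no damping works.** Let $\alpha=1$ and split twelve variables into six pairs. Put $R_{ij}=18/37$ within a pair and $R_{ij}=-4/37$ between different pairs. The eigenvalues of $\boldsymbol Q$ are $15/37$, $19/37$ and $63/37$, so the model is positive definite and well conditioned.

At $\boldsymbol v=\frac{37}{15}\boldsymbol 1$, Equation (1) gives the correlations $-2/3$ and $1/4$. Then $T_i(\boldsymbol v)=1+\frac45+\frac{10}{15}=\frac{37}{15}$, so $\boldsymbol v$ is stationary. The rows of $\boldsymbol H(\boldsymbol c^2)$ sum to $1-\frac4{13}-\frac{10}{17}=\frac{23}{221}>0$. Hence $\boldsymbol v$ is the unique local minimum, and the variances converge to it from the mean field values. The matrix (18) is

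$$
\begin{bmatrix}0&-20/3\\ 1/4&9/4\end{bmatrix},\qquad\text{with eigenvalues}\qquad\frac98\pm\mathrm i\sqrt{\frac{77}{192}}.
$$

The mean updates thus have an eigenvalue of modulus greater than $1+\epsilon/8$ for every $\epsilon\in(0,1]$. The model has a local minimum but no stable proper fixed point, so it shows neither of the two behaviors hypothesized by Cseke and Heskes (2011, Section 6).

**Regular models.** Let the graph be $K$-regular with $|R_{ij}|=r$. By considering a smallest coordinate of $\boldsymbol v$, one sees that the infimum in (9) can be restricted to multiples of $\boldsymbol 1$. The resulting scalar problem gives

$$
\rho_\alpha=\begin{cases}2r\sqrt{\alpha(K-\alpha)}&\text{if }\alpha\le K/2,\\ Kr&\text{if }\alpha\ge K/2.\end{cases}
$$

Theorem 1 thus recovers the critical values that Cseke and Heskes (2011) computed for this family.

## 6. Conclusions

While $\lambda_{max}(|\boldsymbol R|)$ governs the boundedness of the Gaussian fractional Bethe free energy, the existence of a local minimum is decided by $\rho_{\boldsymbol\alpha}$. This gives the critical parameter (11) for every model. Uniqueness of the minimum is guaranteed exactly up to the Bethe value $\alpha=1$. Beyond that value, pairwise normalizability does not even ensure a unique global minimum.

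For $\boldsymbol\alpha\le\boldsymbol 1$, the variance updates reach the local minimum whenever there is one, but the mean updates can be unstable under any amount of damping. A bound on $\max_i\sum_j\alpha_{ij}R_{ij}^2$ prevents this. By Theorems 3 and 4, the best such bound lies between $\kappa$ and $1/4$. It tends to $1/4$ as $\alpha\to0$, and for $\alpha=1$ it lies in $[2/9,1/4]$.

We have not determined its exact value. For $\alpha>1$, Theorem 3 gives only local convergence. The counterexamples concern the parallel updates (7)–(8) with a single damping parameter, and other schedules may behave differently.

## Appendix A. Auxiliary Properties and Proofs

**Lemma A1.** *Let $\boldsymbol H$ be real and symmetric, with $H_{ij}<0$ on the edges of a connected graph and all other off-diagonal elements zero.*

*(1) The smallest eigenvalue is simple and has a positive eigenvector. No other eigenvalue has a positive eigenvector.*

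*(2) If $\boldsymbol H$ is positive semidefinite, then its proper principal submatrices are positive definite.*

*(3) If $\boldsymbol H$ has an eigenvector $\boldsymbol x>\boldsymbol 0$ with a non-negative (positive) eigenvalue, then it is positive semidefinite (definite).*

*Proof:* For large $N$, the matrix $N\boldsymbol I-\boldsymbol H$ is non-negative and irreducible. Statement (1) is the Perron–Frobenius theorem for this matrix (Horn & Johnson, 2005), and (3) follows from it. In (2), a null vector of a proper principal submatrix, padded with zeros, would be a null vector of $\boldsymbol H$ with a zero coordinate. This contradicts (1). □

The next property extends the convex criterion of Su and Wu (2014) from $\alpha=1$ to $\boldsymbol\alpha\le\boldsymbol 1$.

**Property A1.** *For $\boldsymbol\alpha\le\boldsymbol 1$, the number $\rho_{\boldsymbol\alpha}$ is the infimum of $z$ over all $(z,\boldsymbol p)$ that satisfy the second-order cone constraints*

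$$
p_{ij}\ge0,\qquad\sum_{j\in\partial i}p_{ij}\le z,\qquad p_{ij}\big(z-(\boldsymbol{\mathcal M}\boldsymbol p)_{ij}\big)\ge\alpha_{ij}R_{ij}^2.
$$

*In particular, $\rho_{\boldsymbol\alpha}\ge\sqrt\tau$.*

*Proof:* Both $\rho_{\boldsymbol\alpha}$ and the infimum are homogeneous of degree one in $|\boldsymbol R|$. It therefore suffices to show that $z=1$ is feasible when $\rho_{\boldsymbol\alpha}<1$, and that $\rho_{\boldsymbol\alpha}\le1$ when some $z<1$ is feasible.

The first claim follows from Theorem 1 and Property 2. For the second, let $(z,\bar{\boldsymbol p})$ be feasible with $z<1$. Then $\boldsymbol d>\boldsymbol 0$ on the box $[\boldsymbol 0,\bar{\boldsymbol p}]$, and (7) is a monotone map of this box into itself. The iterates started at $\boldsymbol 0$ increase to a fixed point, which is proper because $\sum_j\bar p_{ij}<1$. By Property 2, $f$ has a stationary point, so $\rho_{\boldsymbol\alpha}\le1$.

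Finally, $\boldsymbol{\mathcal M}\boldsymbol p\ge\boldsymbol 0$ implies $p_{ij}\ge\alpha_{ij}R_{ij}^2/z$ at every feasible point. Summing over $j\in\partial i$ gives $z^2\ge\tau$. □

## References

Cseke, B., & Heskes, T. (2011). Properties of Bethe free energies and message passing in Gaussian models. *Journal of Artificial Intelligence Research*, *41*, 1–24. arXiv:1401.3877.

Garza-Vargas, J., & Kulkarni, A. (2023). Spectra of infinite graphs via freeness with amalgamation. *Canadian Journal of Mathematics*, *75*.

Horn, R. A., & Johnson, C. (2005). *Matrix Analysis*. Cambridge University Press.

Kotani, M., & Sunada, T. (2000). Zeta functions of finite graphs. *Journal of Mathematical Sciences, The University of Tokyo*, *7*, 7–25.

Malioutov, D., Johnson, J., & Willsky, A. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, *7*, 2031–2064.

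Ruozzi, N., & Tatikonda, S. (2013). Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, *14*. arXiv:1212.0171.

Su, Q., & Wu, Y.-C. (2014). Convergence analysis of the variance in Gaussian belief propagation. *IEEE Transactions on Signal Processing*, *62*.

Su, Q., & Wu, Y.-C. (2015). On convergence conditions of Gaussian belief propagation. *IEEE Transactions on Signal Processing*, *63*.

Watanabe, Y. (2026). Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381.

Watanabe, Y., & Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. In *Advances in Neural Information Processing Systems 22*, pp. 2017–2025.

Weiss, Y., & Freeman, W. T. (2001). Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, *13*(10), 2173–2200.

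Wiegerinck, W., & Heskes, T. (2003). Fractional belief propagation. In *Advances in Neural Information Processing Systems 15*, pp. 438–445.

Yedidia, J. S., Freeman, W. T., & Weiss, Y. (2000). Generalized belief propagation. In *Advances in Neural Information Processing Systems*, pp. 689–695.
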